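\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Best-Response Network Formation without a Potential:\\ Identification and Inference with Degree Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard likelihood for a network formed by stochastic best responses requires a potential function, which forces both members of every pair to value reciprocity equally. Without a potential, the law of the network depends on the unobserved order in which links are revised. We show that payoffs can still be recovered from one observed network. The model has sender and receiver fixed effects, asymmetric reciprocity of any bounded strength, and triadic externalities that satisfy a contraction condition. The shock distribution is known and analytic, as in logit and probit. The revision order is any exogenous sequence with sufficiently many rounds, of order $\ln n$ for $n$ agents. If the fixed effects are continuously distributed and a rank condition holds, all coefficients are globally identified without an exclusion restriction. With bounded fixed effects, a least squares estimator of coefficients and nondegenerate average partial effects converges at the parametric rate $1/n$ and is asymptotically normal. Its confidence intervals have length of order $1/n$ and are asymptotically valid uniformly over revision orders. They are asymptotically exact when triadic externalities are absent and may be conservative otherwise. For logit, normality and coverage extend to fixed effects that diverge at a sufficiently slow logarithmic rate.

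\medskip\noindent\textit{Keywords:} Network formation, potential games, reciprocity, degree heterogeneity, incidental parameter bias, average partial effects.
\end{abstract}

\section{Introduction}

A network is often observed only once, although it results from many successive decisions. A common way to connect the two is to let agents revise their links by stochastic best responses and to assume that the game has a potential. With logit shocks, the long-run law is then an exponential family that does not depend on who meets whom first \citep{blume,mele}. \citet{ylz} use this argument to obtain a likelihood with reciprocity and degree heterogeneity, and they leave richer forms of dependence as an open direction.

The potential is a strong restriction on preferences. A small exporter must value a two-way relationship with a large economy exactly as much as the large economy does, and the same must hold for an unpopular student and a popular one. Removing the restriction creates three difficulties. First, the likelihood depends on the order of revisions, which is unobserved and may be related to the fixed effects. Second, the association between a link and its reverse no longer measures a common taste. In the logit model without externalities, the log odds ratio of a dyad equals the taste of whichever agent moved last. Third, externalities make all links dependent, and there is no Gibbs measure on which to base a limit theory.

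We resolve these difficulties for the model in which agent $i$'s gain from linking to $j$ is
\[
\underbrace{X_{ij}'\beta}_{\text{directed utility}}
+\underbrace{g_{ji}Z_{ij}'\rho}_{\text{reciprocity}}
+\underbrace{s_{ij}(g)'\delta}_{\text{triadic externalities}}
+\underbrace{\alpha_i+\gamma_j}_{\text{degree heterogeneity}},
\]
where $Z_{ij}$ may differ from $Z_{ji}$. Throughout, the shock distribution is known and analytic, the revision order is exogenous and contains enough rounds, and payoffs satisfy a contraction condition. That condition is automatic when the externality term is absent.

The paper makes three contributions. First, we determine what the revision order can and cannot change (Theorem~\ref{thm:snap}). Up to an error of order $1/n$, link probabilities solve a fixed-point equation in which the order does not appear. Covariances do depend on the order, but they obey explicit bounds that do not. Linear statistics satisfy a central limit theorem for every order.

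Second, we prove that these link probabilities identify all parameters globally, provided that the fixed effects are continuously distributed and a rank condition on known functions holds (Theorem~\ref{thm:id}). No covariate has to be excluded from any payoff, because degree heterogeneity supplies the identifying variation. One cross-section therefore reveals which side of a relationship values reciprocity more.

Third, under the same conditions, we construct asymptotically normal estimators and feasible confidence intervals for coefficients and nondegenerate average partial effects (Theorem~\ref{thm:main} and Corollary~\ref{cor:ci}). With bounded fixed effects the rate is $1/n$, as it is when a potential exists and dyads are independent. The procedure uses no model of meetings and no simulation. It is asymptotically exact when $\delta=0$, and so provides a test of the symmetry assumed by \citet{ylz}. When $\delta\ne0$, it widens the interval to cover the part of the bias and variance that depends on timing.

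\textbf{Related literature.} Fixed-effects estimation with independent dyads is developed by \citet{graham}, \citet{jochmans}, \citet{dzemski} and, with symmetric reciprocity, by \citet{ylz} and \citet{fjty}. The dynamic foundations in \citet{mele}, \citet{badev} and \citet{butts} lead to exponential families. \citet{cfik} and \citet{snijders} dispense with a potential, but they specify the meeting process and estimate by simulation. For static games, \citet{leung} uses incomplete information to make links conditionally independent. \citet{glx} give identification results that combine fixed effects and strategic interaction under pairwise stability, and \citet{gaoli} give finite-sample inference without fixed effects. We know of no earlier distribution theory for one snapshot of non-potential network dynamics with an unknown revision order.

Several of our tools have precedents. Estimating equations based on the invariance of a law under Markov dynamics are due to \citet{baddeley}. Updating with incompatible conditional laws is known as pseudo-Gibbs sampling \citep{heckerman,kuo}, and the two-variable facts in Proposition~\ref{prop:dyad} are essentially known there. Products of Dobrushin influence matrices along a scan appear in \citet{dgj} and \citet{mackey}. Our covariance and concentration bounds are non-reversible counterparts of those of \citet{follmer} and \citet{kulske}, and \citet{fang} prove normal approximations for homogeneous exponential random graphs. The identification proof borrows the double-limit idea of \citet{groth}. The estimator is expanded as in \citet{box} and normalized as in \citet{fvw}, and the interval is bias-aware in the sense of \citet{ak}.

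\textbf{Outline of the paper.} Section~\ref{sec:model} sets out the model. Section~\ref{sec:est} defines the estimator and the interval. Section~\ref{sec:asy} states the theorems, and Section~\ref{sec:conc} discusses their limits. The appendix contains all proofs.

\section{Network Formation Model and Moment Foundation}\label{sec:model}

\subsection{Payoff Specification and Nested Models}

Agent $i\in\{1,\dots,n\}$ has observed attributes $w_i$ and unobserved effects $\lambda_i=(\alpha_i,\gamma_i)$. We index the $N=n(n-1)$ directed links by $e=(i,j)$ and write $\bar e=(j,i)$. The notation $e\sim f$ means that $f\in\{e,\bar e\}$. For known vector-valued functions $X$, $Z$ and $\sigma$, let $X_{ij}=X(w_i,w_j)$, $Z_{ij}=Z(w_i,w_j)$ and
\[
s_{ij}(g)=\frac1n\sum_{k\ne i,j}\sigma(w_i,w_j,w_k;\,g_{ik},g_{ki},g_{jk},g_{kj}).
\]
The function $\sigma(\cdot\,;y_1,y_2,y_3,y_4)$ is affine in $(y_1,y_2)$ for fixed $(y_3,y_4)$, and affine in $(y_3,y_4)$ for fixed $(y_1,y_2)$. The gain from link $e$ in the network $g\in\{0,1\}^N$ is
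\begin{equation}\label{eq:payoff}
B_e+g_{\bar e}\,r_e+s_e(g)'\delta,\qquad B_{ij}=X_{ij}'\beta+\alpha_i+\gamma_j,\qquad r_{ij}=Z_{ij}'\rho .
\end{equation}
The constant in $B_e$ is absorbed in the fixed effects. We write $\theta=(\beta',\rho',\delta')'$ and $\vartheta=(\theta',\lambda')'$.

If $s$ is omitted, $Z$ is symmetric and shocks are logistic, this is the model of \citet{ylz}. The choice $Z_{ij}=(1,w_i+w_j,w_i-w_j)'$ turns their symmetry into the hypothesis $\rho_3=0$. The components of $\sigma$ may include the four \emph{triangle terms} $g_{ik}g_{kj}$, $g_{ki}g_{jk}$, $g_{ki}g_{kj}$ and $g_{ik}g_{jk}$, each with its own coefficient. They may also include attribute-weighted indirect-link and popularity terms, whose coefficients must agree in \citet{mele}.

\subsection{Revision Dynamics and Link Probabilities}

The process starts from a network $g^0$. At each date $t=1,\dots,T$, one link $e_t$ is revised. It is set to one if and only if the gain \eqref{eq:payoff} at $g^{t-1}$ is at least a shock $\epsilon_t$ with distribution function $F$. We call $(e_1,\dots,e_T)$ the \emph{schedule}. A \emph{round} is an interval of dates in which every link is revised at least once. The econometrician observes only $g=g^T$ and the attributes.

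The strength of interaction is measured by
\[
\kappa=\sup_{u,w,\tilde w}\big|F(u+Z(w,\tilde w)'\rho)-F(u)\big|,\qquad
\ell_m=\sup\big|\partial(\sigma'\delta)/\partial y_m\big|,\quad m=1,\dots,4,
\]
where the last supremum is over all attributes and $y\in[0,1]^4$.

\begin{assumption}[Payoffs]\label{as:pay}
\leavevmode
\begin{enumerate}
\item $F$ is known, $F'>0$, and $F$ has a bounded holomorphic extension to a strip around the real line.
\item $X$, $Z$ and $\sigma$ (for $y\in[0,1]^4$) are bounded and measurable. The true value $\theta_0$ is interior to a compact convex set $\Theta$.
\item For some $\bar a<1$, we have $\kappa+\|F'\|_\infty\sum_m\ell_m\le\bar a$ for all $\theta\in\Theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Revisions]\label{as:rev}
\leavevmode
\begin{enumerate}
\item The shocks are i.i.d.\ and independent of the attributes, the fixed effects, $g^0$ and the schedule.
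\item With probability tending to one, the schedule contains $R$ disjoint rounds, where $\bar a^R\le n^{-2}$.
\end{enumerate}
\end{assumption}

The logistic and normal distributions satisfy Assumption~\ref{as:pay}(i). Since $\kappa$ is bounded away from one on any compact $\Theta$, part (iii) restricts only the externalities. For logit with the four triangle terms, it suffices that $\tanh(\sup|Z'\rho|/4)+\|\delta\|_1/2\le\bar a$.

Assumption~\ref{as:rev} lets the schedule depend on the fixed effects in any way, and some links may be revised arbitrarily more often than others. It covers the stationary law under i.i.d.\ meetings with positive probabilities: draw $g^0$ from that law and take $T$ large.

Define $\Phi(b,q,r)=(1-q)F(b)+qF(b+r)$ and
\[
\Psi_e(g)=\Phi\big(B_e+s_e(g)'\delta,\ g_{\bar e},\ r_e\big),\qquad g\in[0,1]^N .
\]
For binary $g$, this is the probability that a revision of $e$ produces a link. By Assumption~\ref{as:pay}(iii), $\Psi$ is a contraction of $[0,1]^N$ in the maximum norm, with modulus $\bar a$. Let $p(\vartheta)$ be the unique solution of
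\begin{equation}\label{eq:fp}
p=\Psi(p).
\end{equation}
The next result explains why we estimate from $p$.

\begin{proposition}[What timing changes]\label{prop:dyad}
Suppose Assumptions~\ref{as:pay} and \ref{as:rev}(i) hold and $\delta=0$. Fix the attributes, the effects, $g^0$ and a schedule with $R\ge1$ disjoint rounds. Let $\pi^{e}$ be the law under which $g_{\bar e}$ is Bernoulli$(p_{\bar e})$ and $\Pr(g_e=1\mid g_{\bar e})=F(B_e+g_{\bar e}r_e)$.
\begin{enumerate}
\item If $e$ was revised more recently than $\bar e$, the law of the dyad is within $\bar a^R$ of $\pi^e$ in total variation.
\item The laws $\pi^e$ and $\pi^{\bar e}$ have the same marginals. If $F$ is logistic, their log odds ratios are $r_e$ and $r_{\bar e}$.
\item If $\pi^e\ne\pi^{\bar e}$, a function of the dyad has the same mean under both laws only if it is affine in $(g_e,g_{\bar e})$.
\end{enumerate}
\end{proposition}

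For example, take logistic shocks, $B_e=B_{\bar e}=0$ and $r_e=-r_{\bar e}=\ln3$. The long-run link probabilities are $10/17$ and $6/17$ under every schedule. The odds ratio is $3$ or $1/3$, according to who moved last. The quantity that a potential-based likelihood interprets as mutual utility can thus have either sign under the same preferences.

\section{Timing-Robust Estimators}\label{sec:est}

\subsection{Least Squares and Average Partial Effects}

Only the sums $\alpha_i+\gamma_j$ matter. Define the vector $u_-$ by $u_-'\vartheta=\sum_i(\alpha_i-\gamma_i)$, and shift the true effects so that $u_-'\vartheta_0=0$. Let $\Lambda_n=[-L_n,L_n]^{2n}$. The estimator $\widehat\vartheta$ is any global minimizer over $\Theta\times\Lambda_n$ of
\begin{equation}\label{eq:ls}
Q(\vartheta)=\|g-p(\vartheta)\|^2+(u_-'\vartheta)^2 ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. By compactness, it exists for every network. Evaluating $Q$ requires only iteration of the contraction \eqref{eq:fp}.

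The object of interest is a scalar $\psi_0=\psi(\vartheta_0)$. It may be a linear combination of the coefficients. It may also be an average partial effect (APE)
\[
\psi(\vartheta)=N^{-1}\textstyle\sum_e\big[p^{(1)}_e(\vartheta)-p^{(0)}_e(\vartheta)\big],
\]
where $p^{(1)}$ and $p^{(0)}$ solve \eqref{eq:fp} under two specifications of the covariates that satisfy Assumption~\ref{as:pay}. This APE includes the feedback through reciprocity and externalities.

\subsection{Bias Reduction}

Let $J$ be the Jacobian of $p$, and write $\partial^2p[\cdot,\cdot]$ and $\partial^2\psi[\cdot,\cdot]$ for second derivatives. Put
\[
H=J'J+u_-u_-',\qquad G=H^{-1}J',\qquad v=n^2H^{-1}\partial_\vartheta\psi,\qquad W=Jv .
\]
Define the symmetric $N\times N$ matrix $M$ by requiring, for all $x\in\R^N$,
\begin{equation}\label{eq:M}
x'Mx=\big\langle\partial^2p[v,Gx],\,x-JGx\big\rangle-\tfrac12\big\langle W,\partial^2p[Gx,Gx]\big\rangle+\tfrac{n^2}{2}\,\partial^2\psi[Gx,Gx].
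\end{equation}
At $x=g-p(\vartheta_0)$, the error $n^2(\psi(\widehat\vartheta)-\psi_0)$ is approximately $W'x+x'Mx$. The mean of the quadratic term is the incidental parameter bias, and its within-dyad part can be estimated from residuals. Let hats denote evaluation at $\widehat\vartheta$, let $\widehat x=g-p(\widehat\vartheta)$, and set
\begin{equation}\label{eq:bc}
\widetilde\psi=\psi(\widehat\vartheta)-n^{-2}\sum_{e\sim f}\widehat M_{ef}\,\widehat x_e\widehat x_f .
\end{equation}

\subsection{Confidence Intervals}

Covariances across dyads depend on the schedule, so we bound them. For $e=(i,j)$ and $k\ne i,j$, let $S_{ef}$ equal $\ell_1/n$, $\ell_2/n$, $\ell_3/n$ or $\ell_4/n$ when $f$ is $(i,k)$, $(k,i)$, $(j,k)$ or $(k,j)$, respectively. All other entries of $S$ are zero. Define
\begin{align*}
A_{ef}&=\kappa\,\ind\{f=\bar e\}+\|F'\|_\infty S_{ef},\\
A^{(e)}_{ab}&=\|F''\|_\infty S_{ea}S_{eb}+\|F'\|_\infty(S_{ea}+S_{eb})\,\ind\big\{\bar e\in\{a,b\},\text{ or }e,a,b\text{ form a triangle}\big\},
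\end{align*}
where triangles ignore direction. Differentiating $\Psi_e$ shows that $|\partial_f\Psi_e|\le A_{ef}$ and $|\partial_a\partial_b\Psi_e|\le A^{(e)}_{ab}$ on $[0,1]^N$. Let
\[
\Gamma=(I-A)^{-1},\qquad \Sigma=\tfrac14\Gamma\Gamma',\qquad
\mu=\frac{1}{2(1-\bar a)}\max_e\sum_{a,b}A^{(e)}_{ab}\Sigma_{ab}.
\]
These are known functions of $\theta$. For a normal critical value $z>0$, the interval is
\begin{equation}\label{eq:ci}
\mathrm{CI}=\Big[\widetilde\psi\pm n^{-2}\big(\widehat{\mathcal B}+z\,\widehat{\mathcal V}^{1/2}\big)\Big],
\end{equation}
where
\[
\widehat{\mathcal B}=\widehat\mu\sum_e|\widehat W_e|+\sum_{e\not\sim f}|\widehat M_{ef}|\widehat\Sigma_{ef},\qquad
\widehat{\mathcal V}=\sum_{e\sim f}\widehat W_e\widehat W_f\,\widehat x_e\widehat x_f+\sum_{e\not\sim f}|\widehat W_e\widehat W_f|\widehat\Sigma_{ef}.
\]
If $\widehat H$ is singular, we set $\widetilde\psi=\psi(\widehat\vartheta)$ and $\mathrm{CI}=\R$. When the model omits $s$, we have $\widehat{\mathcal B}=0$, and $\widehat{\mathcal V}$ is the usual variance estimator clustered by dyad.

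\section{Asymptotic Theory for the Timing-Robust Estimator}\label{sec:asy}

\subsection{Notation and Assumptions}

For a function $\phi$ of two agents, write $\Box\phi=\phi(1,2)-\phi(1,4)-\phi(3,2)+\phi(3,4)$ for its tetrad difference. To state the rank condition, give each agent an auxiliary label $o_i$, uniform on $\{0,1\}^2$ and independent of everything else. Let $\bar\sigma(i,j)$ be the average of $\sigma(w_i,w_j,w;o_i,o_j)$ over the distribution of $w$.

\begin{assumption}[Heterogeneity and rank]\label{as:type}
\leavevmode
\begin{enumerate}
\item Before normalization, the types $\xi_i=(w_i,\alpha_i,\gamma_i)$ are i.i.d.\ from a fixed law $\mathsf P$. Given $w_i$, the pair $(\alpha_i,\gamma_i)$ has a Lebesgue density.
\item Each of the vectors $Z_{12}$ and $(\Box X',\Box\bar\sigma')'$ has a nonsingular second-moment matrix.
\item With probability tending to one, $\|\lambda_0\|_\infty\le L_n-1$. Either (a) $L_n$ is bounded, or (b) $F$ is logistic and $L_n\le\tau_0\ln n$, where $\tau_0>0$ is a sufficiently small absolute constant.
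\end{enumerate}
\end{assumption}

The effects may depend on the attributes, and their law is not modeled. Condition (ii) involves no equilibrium object. When $\sigma$ consists of the four triangle terms, its second half reduces to the familiar condition on $\Box X$ alone.

\begin{assumption}[Target]\label{as:psi}
The function $\psi$ is three times continuously differentiable on $\Theta\times\R^{2n}$, and $u_-'\partial_\vartheta\psi=0$. Each derivative of order one to three that involves the effects of $m$ distinct agents is $O(n^{-m})$, uniformly. At $\vartheta_0$, the quantity $\|\partial_\theta\psi\|^2+n\|\partial_\lambda\psi\|^2$ exceeds a positive constant with probability tending to one.
\end{assumption}

Every nonzero linear combination of coefficients satisfies Assumption~\ref{as:psi}. For APEs, the derivative bounds follow from Lemma~\ref{lem:local}, so only the nondegeneracy condition is restrictive.

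We write $C$ for constants that may depend on the model and on $\psi$, but not on $n$, $g^0$ or the schedule. We write $K$ for quantities of the form $Ce^{cL_n}$, with $c$ an absolute constant. Both may change from line to line, and \emph{in case (a) $K$ is a constant}. For a parameter increment $h$, let $\|h\|_*^2=\|h_\theta\|^2+n^{-1}\|h_\lambda\|^2$. For two links, $|f\setminus e|$ is the number of endpoints of $f$ that are not endpoints of $e$.

\subsection{The Law of the Observed Network}

\begin{theorem}\label{thm:snap}
Suppose Assumptions~\ref{as:pay} and \ref{as:rev}(i) hold. Fix the attributes, any $\vartheta\in\Theta\times\R^{2n}$, any $g^0$ and any schedule with $R\ge1$ disjoint rounds.
\begin{enumerate}
\item For all links, $|\E g_e-p_e(\vartheta)|\le\mu+\bar a^R$ and $|\Cov(g_e,g_f)|\le\Sigma_{ef}$. Here $\mu\le C\|\delta\|/n$ and $\Sigma_{ef}\le Cn^{-|f\setminus e|}$.
\item If changing link $e$ changes $\phi(g)$ by at most $c_e$, then for $y>0$,
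\[
\Pr\big(|\phi(g)-\E\phi(g)|>y\big)\le2\exp\big(-2(1-\bar a)^2y^2/\|c\|^2\big).
\]
\item Let $W\in\R^N$ be any vector with $\|W\|_\infty\le1$, and let $V=\Var(W'g)$. Then
\[
V\ge\min_{e,\tilde g}\Psi_e(\tilde g)\big(1-\Psi_e(\tilde g)\big)\cdot\big(\|W\|/C-1\big)_+^2 .
\]
Along any sequence with $V/n\to\infty$, we have $W'(g-\E g)/\sqrt V\overset{d}{\to}\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

The proof rests on one identity, equation \eqref{eq:cons}. A schedule can distribute the influence of a link over its revisions in many ways, but the total influence of all those revisions is always bounded by $\Gamma$.

\subsection{Identification}

\begin{theorem}\label{thm:id}
Suppose Assumptions~\ref{as:pay} and \ref{as:type} hold. With probability tending to one over the types, for all $\vartheta\in\Theta\times\Lambda_n$,
\begin{equation}\label{eq:id}
n^2\|\vartheta-\vartheta_0\|_*^2\le K\big\{\|p(\vartheta)-p(\vartheta_0)\|^2+(u_-'\vartheta)^2\big\}.
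\end{equation}
\end{theorem}

To see how reciprocity is separated from the other terms, make $i$ ever more attractive and $j$ ever more reluctant to send links. Whether $j$ links to $i$ depends on which limit is taken first, and so does the reciprocity term in $i$'s payoff. Fixed effects and triadic statistics cannot reproduce this dependence on the order of limits. Such extreme agents need not occur in the data: by analyticity, any relation that holds on the support of the effects extends to them.

\subsection{Large-Sample Properties}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:pay}, \ref{as:rev}, \ref{as:type} and \ref{as:psi} hold. There are $b_n$ and $V_n$, determined by the types, $g^0$ and the schedule, such that
\[
\frac{n^2(\widetilde\psi-\psi_0)-b_n}{\sqrt{V_n}}\overset{d}{\to}\mathcal N(0,1).
\]
With probability tending to one, $|b_n|\le K(n\|\delta_0\|+1)$ and $n^2/K\le V_n\le Kn^2$. Moreover, $\widetilde\psi-\psi_0$ and $\widehat\theta-\theta_0$ are $O_P(K/n)$.
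\end{theorem}

\begin{corollary}\label{cor:ci}
Under the assumptions of Theorem~\ref{thm:main}, for each fixed $z>0$:
\begin{enumerate}
\item $\liminf_n\Pr(\psi_0\in\mathrm{CI})\ge\Pr(|\mathcal N(0,1)|\le z)$.
\item The half-length of $\mathrm{CI}$ is at most $(1+K\|\delta_0\|+o_P(1))\,z\sqrt{V_n}/n^2$, which is $O_P(K/n)$.
\item If $\delta_0=0$, whether or not $\delta$ is estimated, then $n^2(\widetilde\psi-\psi_0)/\widehat{\mathcal V}^{1/2}\overset{d}{\to}\mathcal N(0,1)$, and coverage converges to the nominal level.
\end{enumerate}
\end{corollary}

These statements hold along every admissible sequence of schedules and initial networks, so they hold uniformly over them. Part (ii) bounds the cost of not knowing the schedule. The comparison is with an oracle who uses the same estimator and knows $b_n$ and $V_n$.

\section{Concluding Remarks}\label{sec:conc}

Under the contraction condition, a potential is not needed to estimate a best-response model with continuously distributed degree heterogeneity. Link probabilities are essentially free of timing, they identify asymmetric payoffs, and they support inference at the parametric rate when the fixed effects are bounded.

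The results concern dense or nearly dense networks. The constant $\tau_0$ is not computed, so we do not claim the range $\tau<1/12$ stated by \citet{ylz} for the symmetric model. We also make no claim that least squares is efficient, that the widening in \eqref{eq:ci} is the smallest possible, or that a particular algorithm finds the global minimum of \eqref{eq:ls}. Strong externalities and meetings that respond to the current network remain open.

\appendix
\section{Proofs of Main Results}

Put $d_n=\sqrt{\ln n/n}$. Only finitely many quantities $K$ occur below, and $\tau_0$ is chosen so that all of them are $O(n^{1/4})$.

We attach a set of agents to every coordinate: $\emptyset$ to a component of $\theta$, $\{i\}$ to $\alpha_i$ and $\gamma_i$, and $\{i,j\}$ to the link $(i,j)$. Set operations on coordinates refer to these sets. For fixed $m$ and sets $e,c_1,\dots,c_m$ of bounded size,
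\begin{equation}\label{eq:count}
\sum_{b_1,\dots,b_m}n^{-|(\cup_l b_l)\setminus e|}\prod_{l}n^{-|c_l\setminus b_l|}\le Cn^{-|(\cup_l c_l)\setminus e|},
\end{equation}
where each $b_l$ ranges over coordinates. Indeed, $O(n^j)$ tuples involve exactly $j$ agents outside $e\cup\bigcup_lc_l$, and those agents contribute $n^{-j}$. Each agent in $(\cup_l c_l)\setminus e$ contributes a further $1/n$. It does so through the first factor if it belongs to some $b_l$, and through the product otherwise. One special case is $\sum_{f}n^{-|c\setminus f|}\le Cn^{2-|c|}$, where the sum is over links.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{as:pay}, the following hold uniformly on $\Theta\times\R^{2n}$.
\begin{enumerate}
\item The row and column sums of $\Gamma$ are at most $1/(1-\bar a)$, and $\Gamma_{ef}+\Sigma_{ef}\le Cn^{-|f\setminus e|}$. The quantities $n\mu$ and $n^{|f\setminus e|}\Sigma_{ef}$ are $C$-Lipschitz in $\theta$. The first is at most $C\|\delta\|$, and so is the second if $e\not\sim f$.
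\item The symmetric matrix $\sum_eA^{(e)}$ has entries at most $C/n$ and row sums at most $C$.
\item For $1\le m\le3$, $|\partial_{a_1}\cdots\partial_{a_m}p_e|\le Cn^{-|(\cup_la_l)\setminus e|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrices $A$ and $\Gamma=\sum_{m\ge0}A^m$ are nonnegative and invariant under relabeling of agents. Each therefore has all its row and column sums equal, and those of $A$ are at most $\bar a$. Relabelings that fix $e$ send $f$ to at least $n^{|f\setminus e|}/C$ different links, all with the same entry of $\Gamma$ in row $e$. This bounds $\Gamma_{ef}$, and \eqref{eq:count} then bounds $\Sigma_{ef}$.

In the formula for $\mu$, we have $\sum_{a,b}S_{ea}S_{eb}\Sigma_{ab}\le C\|\delta\|/n$. The remaining coefficients sum to at most $C\|\delta\|$, and they multiply entries $\Sigma_{ab}$ with $|b\setminus a|=1$. Hence $\mu\le C\|\delta\|/n$.

The quantities $\kappa$ and $\ell_m$ are Lipschitz in $\theta$, and $\Gamma_1-\Gamma_2=\Gamma_1(A_1-A_2)\Gamma_2$ for two parameter values. Together with \eqref{eq:count}, this gives the Lipschitz claims. The same comparison with $(\beta,\rho,0)$, at which $\Sigma_{ef}=0$ for $e\not\sim f$, gives the last claim.

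(ii) We have $\sum_eS_{ea}S_{eb}\le C/n$. For given $a,b$, the indicator in $A^{(e)}_{ab}$ is nonzero for at most four links $e$. This bounds the entries. They add up to $O(N)$, and the row sums are equal by invariance.

(iii) Regard $\Psi_e$ as a function of $(\vartheta,g)$. It is a smooth function, with bounded derivatives, of $\theta$, the effects of the endpoints of $e$, $g_{\bar e}$ and $s_e(g)$. Every nonzero derivative of $s_e$ involves one agent outside $e$ and is $O(1/n)$. Hence $|\partial_{b_1}\cdots\partial_{b_m}\Psi_e|\le Cn^{-|(\cup_lb_l)\setminus e|}$.

Now differentiate $p=\Psi(\vartheta,p)$ $m$ times. This expresses $(I-\partial_g\Psi)\,\partial_{a_1}\cdots\partial_{a_m}p$ as a bounded number of chain-rule sums that involve only lower derivatives of $\vartheta\mapsto(\vartheta,p)$ and first derivatives of $\vartheta$. By induction and \eqref{eq:count}, they satisfy the claimed bound. Since $|(I-\partial_g\Psi)^{-1}|\le\Gamma$ entrywise, one more use of \eqref{eq:count} finishes the proof.
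\end{proof}

Summing the bounds in part (iii) gives
\begin{equation}\label{eq:norms}
\begin{gathered}
\|Jk\|\le Cn\|k\|_*,\qquad \|\partial^2p[k,h]\|\le Cn\|k\|_*\|h\|_\infty,\\
\|\partial^mp[h_1,\dots,h_m]\|_\infty\le C\textstyle\prod_l\|h_l\|_\infty\quad(m\le 3).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:snap}]
Inequalities between vectors or matrices are entrywise. Let $\mathcal F_t$ be the history up to date $t$.

\step{Step 1. Total influence.}
For a function $\phi$ on $\{0,1\}^N$, let $\nabla_a\phi(g)$ be its value with link $a$ present minus its value with link $a$ absent. Let $g^{[a]}$ be $g$ with link $a$ flipped. With $e=e_t$, the transition operator at date $t$ is $\mathcal P_t\phi(g)=\phi(g)|_{g_e=0}+\Psi_e(g)\nabla_e\phi(g)$. Therefore $\nabla_e\mathcal P_t\phi=0$, and for $a\ne e$,
\begin{equation}\label{eq:comm}
\nabla_a\mathcal P_t\phi(g)=\mathcal P_t\nabla_a\phi(g)+\nabla_a\Psi_e(g)\,\nabla_e\phi(g^{[a]}).
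\end{equation}

Let $E_t$ be the projection on coordinate $e_t$, and put $U_t=I-E_t(I-A)$. This is the identity matrix with row $e_t$ replaced by that of $A$. For $u\le v$, let $U_{v,u}=U_v\cdots U_{u+1}$, with $U_{v,v}=I$. Summing $U_{v,t}-U_{v,t-1}=U_{v,t}E_t(I-A)$ over $t$ and multiplying by $\Gamma$ gives
\begin{equation}\label{eq:cons}
U_{v,u}\Gamma+\sum_{t=u+1}^vU_{v,t}E_t=\Gamma .
\end{equation}
All terms are nonnegative and $\Gamma\ge I$. Hence
\begin{equation}\label{eq:cons2}
U_{v,u}\le\Gamma,\qquad \sum_{t\le v:\,e_t=f}(U_{v,t})_{af}\le\Gamma_{af}.
\end{equation}

\step{Step 2. Concentration.}
Let $\phi_T=\phi$ and $\phi_{t-1}=\mathcal P_t\phi_t$, and regard $c$ as a row vector. By \eqref{eq:comm}, $\|\nabla_a\phi_t\|_\infty\le(cU_{T,t})_a$. The martingale $\phi_t(g^t)$ has increments
\[
\big(g^t_{e_t}-\Psi_{e_t}(g^{t-1})\big)\,\zeta_t,\qquad \zeta_t=\nabla_{e_t}\phi_t(g^{t-1}),\qquad|\zeta_t|\le\omega_t:=(cU_{T,t})_{e_t}.
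\]
By \eqref{eq:cons2}, $\sum_{t:e_t=f}\omega_t\le(c\Gamma)_f$. Thus $\sum_t\omega_t^2\le\|c\Gamma\|^2\le\|c\|^2/(1-\bar a)^2$. Each increment has conditional range at most $\omega_t$, so the Azuma--Hoeffding inequality proves (ii).

Both the increments and their bounds are additive. Hence (ii) also holds for a sum $\sum_t\phi^{(t)}(g^t)$ of functions of the network at different dates, with $c$ equal to the sum of their difference bounds.

\step{Step 3. Means and covariances.}
Fix a date $v$. Apply Step 2, with horizon $v$, to each coordinate of the martingale $m^t=\E[g^v\mid\mathcal F_t]\in[0,1]^N$. By \eqref{eq:cons2},
\[
\sum_{t\le v}\E\big|(m^t_a-m^{t-1}_a)(m^t_b-m^{t-1}_b)\big|\le\tfrac14\sum_{t\le v}(U_{v,t})_{ae_t}(U_{v,t})_{be_t}\le\Sigma_{ab}.
\]
This bounds the covariances. Next expand $\Psi_e(m^t)-\Psi_e(m^{t-1})$ to second order and sum over $t$. The linear terms have mean zero, so
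\[
|\E\Psi_e(g^v)-\Psi_e(\E g^v)|\le\tfrac12\textstyle\sum_{a,b}A^{(e)}_{ab}\Sigma_{ab}\le(1-\bar a)\mu .
\]
If $e$ is revised at date $v+1$, it follows that $|\E g_e^{v+1}-p_e|-\mu\le\bar a(\|\E g^v-p\|_\infty-\mu)$. Hence $(\|\E g^v-p\|_\infty-\mu)_+$ never increases, and it shrinks by the factor $\bar a$ in every round. With Lemma~\ref{lem:local}(i), this proves (i).

\step{Step 4. Second differences and asymptotic normality.}
Take $\phi(g)=W'g$, so that $\sum_{t:e_t=f}\omega_t\le C$. Let $\Omega^t_{ab}=\|\nabla_a\nabla_b\phi_t\|_\infty$. Then $\Omega^T=0$, and applying \eqref{eq:comm} twice gives $\Omega^{t-1}\le U_t'\Omega^tU_t+\omega_tA^{(e_t)}$. Therefore
\[
\Omega^t\le\sum_{v>t}\omega_v\,U_{v-1,t}'A^{(e_v)}U_{v-1,t}.
\]
Use the second bound in \eqref{eq:cons2} on the left factor and the first bound on the right factor. This yields
\begin{equation}\label{eq:second}
\sum_{t:\,e_t=e}\Omega^t_{ea}\le\bar\Omega_{ea},\qquad \bar\Omega:=C\,\Gamma'\Big(\sum_fA^{(f)}\Big)\Gamma .
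\end{equation}
By Lemma~\ref{lem:local}, $\bar\Omega$ has entries at most $C/n$, and row and column sums at most $C$.

The sum of conditional variances of the martingale is
\[
\mathcal Q=\textstyle\sum_t\Psi_{e_t}(g^{t-1})\big(1-\Psi_{e_t}(g^{t-1})\big)\zeta_t^2,\qquad \E\mathcal Q=V .
\]
Changing link $a$ changes its $t$th term by at most $\omega_t^2A_{e_ta}+\omega_t\Omega^t_{e_ta}$. By \eqref{eq:second}, these bounds sum over $t$ to at most $C$. The additive form of (ii) now gives $\mathcal Q=V+O_P(n)$. So if $V/n\to\infty$, then $\mathcal Q/V\to1$ in probability, while the standardized increments are bounded by $C/\sqrt V\to0$. These two conditions imply the martingale central limit theorem \citep[Corollary 3.1 and the remarks following it]{hh}.

\step{Step 5. The lower bound on $V$.}
Suppose link $a$ is revised at date $u$. Let $u^+$ be its next revision date, with $u^+=T+1$ if there is none. Then $\zeta_u=\nabla_a\phi_u(g^u)$, while $\nabla_a\phi_{u^+-1}=W_a\ind\{u^+>T\}$. Iterating \eqref{eq:comm} between these dates gives
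\begin{equation}\label{eq:back}
\E\big|\zeta_u-W_a\ind\{u^+>T\}\big|\le\sum_{u<t<u^+}A_{e_ta}\big(\E|\zeta_t|+\Omega^t_{e_ta}\big).
\end{equation}
Define three row vectors. Let $y_a=\sum_{t:e_t=a}\E|\zeta_t|$, let $\nu_a$ be the term of this sum that belongs to the last revision of $a$, and let $\eta_a=\sum_eA_{ea}\bar\Omega_{ea}\le C/n$.

Summing \eqref{eq:back} over the earlier revisions of $a$ gives $y\le\nu+yA+\eta$, and hence $y\le(\nu+\eta)\Gamma$. Applying \eqref{eq:back} to the last revision gives $|W|'\le\nu+yA+\eta\le(\nu+\eta)\Gamma$. Thus $\|W\|\le C(\|\nu\|+1)$. Finally, $V=\E\mathcal Q\ge\min\Psi_e(1-\Psi_e)\,\|\nu\|^2$, which completes (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dyad}]
If $e$ moved last, the conditional law of $g_e$ given $g_{\bar e}$ is exactly that of $\pi^e$. Since $\mu=0$, Theorem~\ref{thm:snap}(i) shows that the mean of $g_{\bar e}$ is within $\bar a^R$ of $p_{\bar e}$. This proves (i). In (ii), the marginals agree by \eqref{eq:fp}, and the odds ratio is read off the conditional law. For (iii), every function of the dyad is an affine function plus a multiple of $g_eg_{\bar e}$. Two distinct laws with the same marginals give different means to $g_eg_{\bar e}$.
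\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Write $h=\vartheta-\vartheta_0$, $p=p(\vartheta)$ and $p^0=p(\vartheta_0)$.

\step{Step 1. Inversion.}
Given $(b,q,r^0)$ with $q\in[0,1]$, let $b(r)$ solve $\Phi(b(r),q,r)=\Phi(b,q,r^0)$. Then $b(r)=b-(r-r^0)\chi$, where
\[
\chi(b,q,r^0,r)=\int_0^1\frac{qF'(b(r_t)+r_t)}{(1-q)F'(b(r_t))+qF'(b(r_t)+r_t)}\,dt,\qquad r_t=r^0+t(r-r^0).
\]
The function $\chi$ is continuous, takes values in $[0,1]$, and is analytic in $(b,q)$. It equals $0$ at $q=0$ and $1$ at $q=1$.

Let $I_e=B_e+s_e(p)'\delta$ at $\vartheta$, and let $I_e^0$ be the same index at $\vartheta_0$. Put $\chi_e=\chi(I_e^0,p^0_{\bar e},Z_e'\rho_0,Z_e'\rho)$ and $I_e^*=I_e^0-\chi_eZ_e'h_\rho$. Then
\[
\Phi(I_e,p_{\bar e},Z_e'\rho)=p_e,\qquad \Phi(I_e^*,p^0_{\bar e},Z_e'\rho)=p^0_e .
\]
Both indices are bounded by $2L_n+C$. On that range, $\partial_b\Phi\ge1/K$ and $|\partial_q\Phi|\le1$. Hence $|I_e-I_e^*|\le K(|p_e-p_e^0|+|p_{\bar e}-p^0_{\bar e}|)$. Also, $|(s_e(p)-s_e(p^0))'\delta|\le\sum_fS_{ef}|p_f-p_f^0|$, and $S$ has bounded operator norm. Therefore
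\begin{equation}\label{eq:inv}
\sum_{i\ne j}\big(h_{\alpha_i}+h_{\gamma_j}+\Xi_{ij}(\rho)'h_\theta\big)^2\le K\|p-p^0\|^2,\qquad
\Xi_e(\rho)=\big(X_e',\ \chi_eZ_e',\ s_e(p^0)'\big)' .
\end{equation}
This inequality is deterministic. It holds with any point of $\Theta\times\Lambda_n$ in place of $\vartheta_0$.

\step{Step 2. The population kernel is analytic.}
Consider all types $\xi=(w,\alpha,\gamma)$ with $(\alpha,\gamma)\in\R^2$, whether or not they lie in the support of $\mathsf P$. For a measurable kernel $\pi$ with values in $[0,1]$, call $y_\xi=(\pi(\xi,\cdot),\pi(\cdot,\xi))$ the \emph{profile} of $\xi$. Put
\[
\bar s(\xi_1,\xi_2)=\int\sigma\big(w_1,w_2,w;\,y_{\xi_1}(\xi),y_{\xi_2}(\xi)\big)\,d\mathsf P(\xi)
\]
and $\bar I(\xi_1,\xi_2)=\alpha_1+\gamma_2+X_{12}'\beta_0+\bar s(\xi_1,\xi_2)'\delta_0$. By contraction in the supremum norm, a unique kernel satisfies
\[
\pi(\xi_1,\xi_2)=\Phi\big(\bar I(\xi_1,\xi_2),\ \pi(\xi_2,\xi_1),\ Z_{12}'\rho_0\big).
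\]

Fix $w$, and freeze the profiles of all partners. The equations for $\pi(\xi,\cdot)$ and $\pi(\cdot,\xi)$ then take the form $y_\xi=\mathcal T(y_\xi;\alpha,\gamma)$ in $L^\infty(\mathsf P)^2$. The map $\mathcal T$ is analytic, because $\bar s$ is affine in each profile and $F$ is bounded and holomorphic on a strip. At profiles with values in $[0,1]$, its derivative in $y$ has norm at most $\bar a$. So $y_\xi$ is continuous in $(\alpha,\gamma)$, and it is analytic by the analytic implicit function theorem in Banach spaces.

It follows that, for fixed attributes, $\bar s$ and $\bar I$ are analytic in the effects of both agents. The same is true of $\pi$. Indeed, given $\bar I$, the pair $\pi(\xi_1,\xi_2),\pi(\xi_2,\xi_1)$ solves a linear system with analytic coefficients and determinant at least $1-\kappa^2$. Let $\bar\chi$ and $\bar\Xi(\xi_1,\xi_2;\rho)$ be the population versions of $\chi_e$ and $\Xi_e(\rho)$. They are bounded, continuous in $\rho$, and analytic in the effects.

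\step{Step 3. The population rank.}
Fix $\rho$, and suppose that $k'\Box\bar\Xi=0$ almost surely for some $k=(k_\beta',k_\rho',k_\delta')'$. By Assumption~\ref{as:type}(i), for almost every $(w_1,\dots,w_4)$ this analytic function of eight effects vanishes on a set of positive Lebesgue measure. It therefore vanishes on all of $\R^8$.

Fix such attributes, fix $\xi_3$ and $\xi_4$, and take $\xi_1=(w_1,0,m)$ and $\xi_2=(w_2,-l,0)$ for integers $m,l\to\infty$. Pass to subsequences along which both profiles converge weakly in $L^2(\mathsf P)^2$ and both $\bar\Xi(\xi_1,\xi_4;\rho)$ and $\bar\Xi(\xi_3,\xi_2;\rho)$ converge. Since $\bar s(\xi_1,\xi_2)$ is a bounded affine functional of each profile, its two iterated limits exist and agree. So every term of $k'\Box\bar\Xi$ has equal iterated limits, except possibly $\bar\chi(\xi_1,\xi_2)Z_{12}'k_\rho$.

Now $\bar I(\xi_1,\xi_2)$ stays bounded, whereas $\bar I(\xi_2,\xi_1)=m-l+O(1)$. Thus $\pi(\xi_2,\xi_1)$ tends to $1$ as $m\to\infty$ and to $0$ as $l\to\infty$. Consequently,
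\[
\lim_l\lim_m\bar\chi(\xi_1,\xi_2)=1,\qquad\lim_m\lim_l\bar\chi(\xi_1,\xi_2)=0 .
\]
Hence $Z_{12}'k_\rho=0$ almost surely, and $k_\rho=0$ by Assumption~\ref{as:type}(ii).

Next send each of the eight effects to $+\infty$ or $-\infty$. The profile of agent $i$ converges pointwise to a constant $o_i\in\{0,1\}^2$, which we can choose freely. By dominated convergence, $k_\beta'\Box X+k_\delta'\Box\bar\sigma=0$ almost surely. Assumption~\ref{as:type}(ii) gives $k=0$. By continuity and compactness, the smallest eigenvalue of $\E[\Box\bar\Xi\,\Box\bar\Xi']$ is bounded away from zero over $\Theta$.

\step{Step 4. Return to the sample.}
Let $\pi^n_{ij}=\pi(\xi_i,\xi_j)$. Hoeffding's inequality gives $\max_{ij}\|s_{ij}(\pi^n)-\bar s(\xi_i,\xi_j)\|=O_P(d_n)$. So $\pi^n$ solves \eqref{eq:fp} up to that error, and contraction gives $\|p^0-\pi^n\|_\infty=O_P(d_n)$. The function $\chi$ is bounded and uniformly continuous on compact sets, and the law of the effects is tight. Therefore
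\[
N^{-1}\sum_{i\ne j}\sup_\rho\|\Xi_{ij}(\rho)-\bar\Xi(\xi_i,\xi_j;\rho)\|=o_P(1).
\]
Bounded U-statistics whose kernels are continuous in a compact parameter obey a uniform law of large numbers. By Step 3, with probability tending to one, the average of $(k'\Box\Xi(\rho))^2$ over tetrads of distinct agents is thus at least $\|k\|^2/C$, for all $k$ and $\rho$.

Tetrad differencing removes $h_{\alpha_i}+h_{\gamma_j}$. Also, the average squared tetrad difference of an array is at most $16$ times its average square. So \eqref{eq:inv} gives $n^2\|h_\theta\|^2\le K\|p-p^0\|^2$, and then the same bound for $\sum_{i\ne j}(h_{\alpha_i}+h_{\gamma_j})^2$. Expanding the squares shows that
\[
\sum_{i\ne j}(h_{\alpha_i}+h_{\gamma_j})^2+(u_-'h)^2\ge(n-2)\|h_\lambda\|^2 .
\]
This proves \eqref{eq:id}.
\end{proof}

From now on we condition on the types, $g^0$ and the schedule. We restrict attention to the event, of probability tending to one, on which \eqref{eq:id} and the requirements of Assumptions~\ref{as:rev}(ii), \ref{as:type}(iii) and \ref{as:psi} hold. Quantities without arguments are evaluated at $\vartheta_0$, and $x=g-p$. Theorem~\ref{thm:snap}(i) gives $\|\E x\|_\infty\le C/n$. With part (ii), every fixed vector $\phi$ satisfies
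\begin{equation}\label{eq:subg}
\Pr\big(|\langle\phi,x\rangle|>C(1+y)\|\phi\|\big)\le2e^{-y^2},\qquad y>0 .
\end{equation}
Two more lemmas prepare the expansion of the estimator.

\begin{lemma}\label{lem:unif}
Let $\phi$ be a nonrandom map from a subset of $[-n,n]^m$ to $\R^N$, with $\|\phi(t)-\phi(\tilde t)\|\le n^{C}\|t-\tilde t\|_\infty$. With probability at least $1-n^{-3}$,
\[
|\langle\phi(t),x\rangle|\le C\sqrt{m\ln n}\,\|\phi(t)\|+1\quad\text{for all }t .
\]
\end{lemma}

\begin{proof}
The range of $\phi$ has an $n^{-2}$-net with at most $n^{Cm}$ points. Apply \eqref{eq:subg} to each point with $y=C\sqrt{m\ln n}$. If $m\le n^2$, the bound $\|x\|\le n$ shows that passing from the net to the whole range costs at most $1$ for large $n$. If $m>n^2$, the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Let $D$ be the diagonal matrix with $D_{aa}=n^{2-|a|}$, so that $k'Dk=n^2\|k\|_*^2$. Define a matrix $P$ and a symmetric matrix $Y$ by
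\[
Pk=\partial^2p[v,k],\qquad k'Yk=-\langle Pk,Jk\rangle-\tfrac12\langle W,\partial^2p[k,k]\rangle+\tfrac{n^2}2\partial^2\psi[k,k].
\]
Then $M$ is the symmetric part of $(P+G'Y)G$.

\begin{lemma}\label{lem:inverse}
\leavevmode
\begin{enumerate}
\item $\|v\|_\infty+\|W\|_\infty\le K$ and $\|W\|^2\ge n^2/C$.
\item $|h'Yk|\le Kn^2\|h\|_*\|k\|_*$. Also, $|M_{ef}|\le K/n$ if $e$ and $f$ share an agent, and $|M_{ef}|\le K/n^2$ otherwise.
\item If $\|\vartheta-\vartheta_0\|_\infty\le Kd_n$ and $n$ is large, then $H(\vartheta)$ is invertible. Each entry of $W$ and $M$ changes between $\vartheta_0$ and $\vartheta$ by at most $Kd_n$ times its bound above.
\end{enumerate}
\end{lemma}

\begin{proof}
Letting $\vartheta\to\vartheta_0$ in \eqref{eq:id} gives $H\succeq D/K$. Lemma~\ref{lem:local}(iii) gives $|H_{ab}|\le Cn^{2-|a\cup b|}$, and hence $H\preceq CD$.

Write $\tilde H=D^{-1/2}HD^{-1/2}=H_0+H_1$, where $H_0$ consists of the diagonal blocks of $\theta$ and of the individual agents. Both $\tilde H^{-1}$ and $H_0^{-1}$ have operator norm at most $K$. Entry $(a,b)$ of $H_1$ is $O(n^{-(|a|+|b|)/2})$, so row $a$ has norm $O(n^{-|a|/2})$. In the identity
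\[
\tilde H^{-1}=H_0^{-1}-H_0^{-1}\big(H_1-H_1\tilde H^{-1}H_1\big)H_0^{-1},
\]
the last term therefore has entries at most $Kn^{-(|a|+|b|)/2}$ in absolute value. Undoing the scaling gives $|(H^{-1}D)_{ab}|\le Kn^{-|b\setminus a|}$.

The vector $n^2D^{-1}\partial_\vartheta\psi$ has bounded entries, and $|(D^{-1}J')_{ae}|\le Cn^{-|e\setminus a|}$. By \eqref{eq:count} and \eqref{eq:norms}, $v$ and $W$ have entries bounded by $K$, and
\[
|G_{ae}|\le Kn^{-|e\setminus a|},\qquad |P_{ea}|\le Kn^{-|a\setminus e|},\qquad |Y_{ab}|\le Kn^{2-|a\cup b|}.
\]
The last bound gives the claim about $Y$. Since $2-|e\setminus a|-|a\cup b|=-|a\setminus e|-|b\setminus a|$, inequality \eqref{eq:count} shows that $G'Y$ obeys the same bound as $P$. Entry $(e,f)$ of $(P+G'Y)G$ is thus bounded by $K\sum_an^{-|a\setminus e|-|f\setminus a|}$. This sum is $O(1/n)$ if the two links share an agent and $O(1/n^2)$ otherwise, which proves (ii).

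Since $Ju_-=0$, we have $Hu_-=2nu_-$, and so $u_-'v=0$. Hence
\[
\|W\|^2=v'Hv=n^4\,\partial_\vartheta\psi'H^{-1}\partial_\vartheta\psi\ge n^4\,\partial_\vartheta\psi'D^{-1}\partial_\vartheta\psi/C\ge n^2/C ,
\]
which completes (i).

For (iii), moving the parameter by $h$ changes each first or second derivative of $p$ and $\psi$ by at most $C\|h\|_\infty$ times its bound. Thus $H(\vartheta)\succeq D/K$ still holds, and so do the entrywise upper bounds above. Now use $H(\vartheta)^{-1}-H^{-1}=-H(\vartheta)^{-1}(H(\vartheta)-H)H^{-1}$ and \eqref{eq:count}, and replace one factor at a time in the products that define $W$ and $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=\widehat\vartheta-\vartheta_0$ and $\Delta=p(\widehat\vartheta)-p$. The bounds in Steps 1--3 hold with probability tending to one.

\step{Step 1. The average error.}
The inequality $Q(\widehat\vartheta)\le Q(\vartheta_0)$ and Lemma~\ref{lem:unif}, with $m=O(n)$, give
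\[
\|\Delta\|^2+(u_-'h)^2\le2\langle x,\Delta\rangle\le Cnd_n\|\Delta\|+2 .
\]
The left side is therefore at most $Cn^2d_n^2$. By \eqref{eq:id}, $\|h\|_*\le Kd_n$.

\step{Step 2. The maximum error.}
Write $h_i=\widehat\lambda_i-\lambda_{0,i}$. Let $\vartheta^i$ be $\widehat\vartheta$ with $\lambda_i$ reset to its true value, and let $\Delta^i=p(\widehat\vartheta)-p(\vartheta^i)$. Let $\Delta_0^i$ be the change in $p$ when we start from $\vartheta_0$ and move only $\lambda_i$ to $\widehat\lambda_i$. From $Q(\widehat\vartheta)\le Q(\vartheta^i)$,
\[
\|\Delta^i\|^2\le2\langle x,\Delta_0^i\rangle+2\langle x,\Delta^i-\Delta_0^i\rangle+2\langle p-p(\vartheta^i),\Delta^i\rangle+\big[(u_-'\vartheta^i)^2-(u_-'\widehat\vartheta)^2\big].
\]
By Lemma~\ref{lem:local}(iii) and $|x_e|\le1$, each of the last three terms is at most
\[
C\|h_i\|\sum_{a:\,i\notin a}|h_a|\,n^{2-|a\cup\{i\}|}\le Cn\|h_i\|\,\|h\|_* .
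\]
For the first term, apply Lemma~\ref{lem:unif} with $m=2$ to each $i$. Since $\|\Delta_0^i\|\le C\sqrt n\|h_i\|$, that term is at most $Cnd_n\|h_i\|+2$ for all $i$.

On the other hand, \eqref{eq:inv} for the pair $(\widehat\vartheta,\vartheta^i)$ gives $(n-1)\|h_i\|^2\le K\|\Delta^i\|^2$. Hence $n\|h_i\|^2\le K(nd_n\|h_i\|+1)$, and so $\|h\|_\infty\le Kd_n$. In particular, $\widehat\vartheta$ is an interior point.

\step{Step 3. A second-order expansion.}
Let $h^{(1)}=Gx$. The first-order condition of \eqref{eq:ls} says that, for every $k$,
\begin{equation}\label{eq:foc}
k'H(h-h^{(1)})=\langle(\widehat J-J)k,\ x-\Delta\rangle-\langle Jk,\ \Delta-Jh\rangle .
\end{equation}
For $\|k\|_*\le1$, the bounds \eqref{eq:norms} give $\|(\widehat J-J)k\|\le Knd_n$ and $\|\Delta-Jh\|\le Knd_n^2$. Apply Lemma~\ref{lem:unif} to $(\vartheta,k)\mapsto(J(\vartheta)-J)k$. The right side of \eqref{eq:foc} is then at most $Kn^2d_n^2$, uniformly over such $k$. Since $H\succeq D/K$, we obtain $\|h-h^{(1)}\|_*\le Kd_n^2$.

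Now take $k=v$. The left side of \eqref{eq:foc} becomes $n^2\partial_\vartheta\psi'h-W'x$. In the maximum norm,
\[
(\widehat J-J)v=Ph+O(Kd_n^2),\qquad \Delta=Jh+\tfrac12\partial^2p[h,h]+O(Kd_n^3).
\]
The first remainder is a smooth nonrandom function evaluated at $\widehat\vartheta$. By Lemma~\ref{lem:unif}, its inner product with $x$ is $O(Kn^2d_n^3)$. Expanding $\psi$ to second order as well, we find
\[
n^2\big(\psi(\widehat\vartheta)-\psi_0\big)=W'x+x'Ph+h'Yh+O(Kn^2d_n^3).
\]
Replacing $h$ by $h^{(1)}$ costs another $O(Kn^2d_n^3)$. For the term $x'Ph$, this follows from Lemma~\ref{lem:unif} and $\|Pk\|\le Kn\|k\|_*$. For the term $h'Yh$, it follows from Lemma~\ref{lem:inverse}(ii). Therefore
\begin{equation}\label{eq:exp}
n^2\big(\psi(\widehat\vartheta)-\psi_0\big)=W'x+x'Mx+O(Kn^2d_n^3).
\end{equation}

\step{Step 4. The quadratic terms concentrate.}
The rows of $M$ have norm at most $K/\sqrt n$. By \eqref{eq:subg}, the set $\mathcal G$ of networks with $\|M(g-p)\|_\infty\le Kd_n$ has probability at least $1-n^{-3}$. Let $\phi(g)=(g-p)'M(g-p)$. For $g,\tilde g\in\mathcal G$,
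\[
|\phi(g)-\phi(\tilde g)|=|(g-\tilde g)'M(g+\tilde g-2p)|\le Kd_n\|g-\tilde g\|_1 .
\]
The McShane extension $\tilde\phi(g)=\min_{\tilde g\in\mathcal G}\{\phi(\tilde g)+Kd_n\|g-\tilde g\|_1\}$ agrees with $\phi$ on $\mathcal G$ and has differences at most $Kd_n$. Both functions are bounded by $Kn^2$, so their means differ by at most $K/n$. Theorem~\ref{thm:snap}(ii), applied to $\tilde\phi$, gives $x'Mx=\E[x'Mx]+O_P(Knd_n)$.

The within-dyad sum $\sum_{e\sim f}M_{ef}x_ex_f$ has differences at most $K/n$, so it is within $O_P(K)$ of its mean. We also have $\|\widehat x-x\|_\infty\le Kd_n$. By Lemma~\ref{lem:inverse}(iii), replacing $(M,x)$ by $(\widehat M,\widehat x)$ changes that sum by $O_P(Knd_n)$. Combining these facts with \eqref{eq:bc} and \eqref{eq:exp} gives
\begin{equation}\label{eq:final}
n^2(\widetilde\psi-\psi_0)=W'(g-\E g)+b_n+O_P\big(K\sqrt n\,(\ln n)^{3/2}\big),
\end{equation}
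where $b_n=W'\E x+\sum_{e\not\sim f}M_{ef}\E[x_ex_f]$.

\step{Step 5. Conclusion.}
Let $V_n=\Var(W'g)$. Theorem~\ref{thm:snap}(i) gives $V_n\le Kn^2$. Since $\Psi_e(1-\Psi_e)\ge1/K$, Theorem~\ref{thm:snap}(iii) for $W/\|W\|_\infty$ and Lemma~\ref{lem:inverse}(i) give $V_n\ge n^2/K$. Hence $W'(g-\E g)/\sqrt{V_n}$ is asymptotically standard normal, and the remainder in \eqref{eq:final} is $o_P(\sqrt{V_n})$.

By Theorem~\ref{thm:snap}(i), Lemma~\ref{lem:local}(i) and Lemma~\ref{lem:inverse},
\begin{equation}\label{eq:bias}
|b_n|\le\mathcal B+K,\qquad \mathcal B:=\mu\sum_e|W_e|+\sum_{e\not\sim f}|M_{ef}|\Sigma_{ef}\le Kn\|\delta_0\| .
\end{equation}
Here we used that $O(n^3)$ pairs of links share exactly one agent, and that $O(n^4)$ pairs share none. Thus $\widetilde\psi-\psi_0=O_P(K/n)$. The correction in \eqref{eq:bc} is also $O_P(K/n)$, so taking $\psi$ to be each component of $\theta$ gives the rate for $\widehat\theta$.

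These conditional statements hold along every sequence of conditioning values in the event fixed above. They therefore hold unconditionally.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Let
\[
\mathcal V=\sum_{e\sim f}W_eW_f\Cov(g_e,g_f)+\sum_{e\not\sim f}|W_eW_f|\Sigma_{ef}.
\]
By Theorem~\ref{thm:snap}(i) and Lemma~\ref{lem:local}(i), $V_n\le\mathcal V\le V_n+Kn^2\|\delta_0\|$.

The sum $\sum_{e\sim f}W_eW_fx_ex_f$ has differences at most $K$, and $\|\E x\|_\infty\le C/n$. It is therefore within $O_P(Kn)$ of the first term of $\mathcal V$. Since $\|\widehat\vartheta-\vartheta_0\|_\infty\le Kd_n$, Lemmas~\ref{lem:local}(i) and \ref{lem:inverse}(iii) give
\[
\widehat{\mathcal V}=\mathcal V+O_P(Kn^2d_n)=\mathcal V+o_P(V_n),\qquad
\widehat{\mathcal B}=\mathcal B+O_P(Knd_n)=\mathcal B+o_P(\sqrt{V_n}).
\]
With \eqref{eq:bias}, this yields $\widehat{\mathcal B}+z\widehat{\mathcal V}^{1/2}\ge|b_n|+(z-o_P(1))\sqrt{V_n}$. Part (i) now follows from Theorem~\ref{thm:main}. Part (ii) follows from the upper bounds on $\mathcal B$ and $\mathcal V$ and from $n^2/K\le V_n\le Kn^2$. If $\delta_0=0$, then $\mathcal B=0$, $\mathcal V=V_n$ and $b_n=o(\sqrt{V_n})$, which proves (iii).
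\end{proof}

\end{document}
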